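# A Short Proof of the Viscosity Characterization for the Merton Problem with Fixed and Proportional Costs

Claude

*Autonomous unpublished manuscript*

### Abstract

Altarovici, Reppen and Soner showed that the value function of the infinite-horizon Merton problem with fixed and proportional transaction costs is a constrained viscosity solution of its dynamic programming equation. We give a short proof under their hypotheses. For proportional costs below 100%, we also prove comparison and uniqueness of the semicontinuous envelopes, under a growth bound and a lower bound, with the subsolution inequality imposed on the closed solvency region. The comparison proof uses one fixed barrier in place of the usual quadratic penalty. Two examples show that the comparison and uniqueness statements in the 2016 preprint need the corrections made here.

## 1 Introduction

This paper concerns Merton's consumption and investment problem [12] when each trade costs a fixed fee plus a fraction of its volume. With proportional costs alone, the problem was solved by Davis and Norman [9] and treated with viscosity methods by Shreve and Soner [15]. A fixed fee makes it an impulse control problem with a nonconvex solvency region and a discontinuous value function. Øksendal and Sulem [13] analyzed one stock and power utility.

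Several stocks and general utilities were treated by Altarovici, Reppen and Soner [1]. Their main result, Theorem 2.3, says that the value function is a constrained viscosity solution. Their Theorems 4.3 and 4.4 address comparison and uniqueness. All references to [1] are to the arXiv version of October 2016; we have not compared it with the journal version.

Later work on related finite-horizon models, by Belak and Christensen [4], Belak, Mich and Seifried [5], and Bayraktar, Han and Zhang [2], relies on the stochastic Perron method [3]. That route introduces two auxiliary envelopes, and it needs a comparison theorem before it gives the viscosity property of the value function. In the present model a direct argument is shorter.

### Main themes

The first theme is the viscosity property. Theorem 2.2 below contains [1, Theorem 2.3] in full. Rounding the portfolio to a grid replaces the covering of the domain and of each boundary simplex. One stopping argument proves the subsolution inequality at interior and boundary points alike. No semicontinuity of the intervention operator is used.

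The second theme is comparison. If two investors follow the same strategy, the difference of their portfolios is a buy-and-hold portfolio, and it stays in the positive orthant if it starts there. We therefore double the variables with a barrier that keeps their difference in that orthant. A single maximum point then gives the contradiction. There is no limit along a diverging penalty, no bump function, and no separate treatment of purely fixed costs.

Theorems 4.3 and 4.4 of [1] are not correct as printed, so we prove corrected forms, for proportional costs below 100%. First, the supersolution must be translated in every coordinate, not only in cash (Example 5.2). Second, if the utility of zero consumption is $-\infty$, the subsolution inequality on the effective domain alone does not give uniqueness (Example 5.3). If that utility is finite, we recover the uniqueness theorem of [1] for the nondecreasing solutions considered there.

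Several ingredients are borrowed. Weak dynamic programming is due to Bouchard and Touzi [6], and the use of monotonicity to select strategies is in [1]. Exit-time arguments with a strict test function are standard [14]. Translating the supersolution and perturbing by a concave power of wealth come from [1], with precedents in Soner [16] and K. Ishii [11]. Nonquadratic penalties are familiar from H. Ishii and Lions [10], but we have not seen the orthant barrier used for this problem. Beyond basic stochastic calculus, we quote only the Crandall–Ishii lemma.

## 2 Model and main results

### 2.1 Market and strategies

The bank account pays interest $r>0$. There are $d$ stocks with
$$dS^i=S^i\Big(\mu^i\,dt+\sum_j\sigma^{ij}\,dW^j\Big),$$
where $\mu^i>r$ and $\sigma$ is invertible. The filtration is the augmented filtration of the Brownian motion $W$.

A position $\zeta=(x,y)\in\mathbb R\times\mathbb R^d$ lists the money held in the bank and in the stocks. Fix costs $\lambda_f>0$ and $\lambda_p\ge0$. An order $m\in\mathbb R^d$ moves $\zeta$ to $\zeta+\Gamma(m)$, where
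$$\Gamma(m)=(-k(m)-\lambda_f,\ m),\qquad k(m)=m\cdot\mathbf 1+\lambda_p\|m\|_1 .$$
The function $k$ is subadditive. Put
$$z(\zeta)=x+y\cdot\mathbf 1,\qquad \ell(\zeta)=x-k(-y),\qquad P=(0,\infty)^{d+1},\qquad \bar\alpha=(\alpha,0,\dots,0).$$
The solvency region is $K=\{\ell\ge\lambda_f\}\cup\overline P$, and $K^\circ$ is its interior. Clearly
$$z\ge0\ \text{ on }K,\qquad z(\zeta+\Gamma(m))\le z(\zeta)-\lambda_f. \tag{2.1}$$
If $\lambda_p<1$, which is tacitly assumed in [1], then also
$$K+\overline P\subset K,\qquad K+P\subset K^\circ. \tag{2.2}$$

A strategy $\nu=(c,\tau,m)$ consists of a progressively measurable consumption rate $c\ge0$, stopping times $\tau_n\uparrow\infty$ that increase strictly while finite, and $\mathcal F_{\tau_n}$-measurable orders $m_n$. The state $Z=(X,Y)$ starts at $Z_{0-}=\zeta$ and jumps by $\Gamma(m_n)$ at $\tau_n$. Between trades,
$$dX=(rX-c)\,dt,\qquad dY^i=Y^i\,dS^i/S^i .$$
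We write $\nu\in\Theta(\zeta)$ if $Z$ stays in $K$ almost surely.

### 2.2 Preferences

The utility $U$ is smooth, increasing and strictly concave on $(0,\infty)$, with $U(0)=U(0+)\ge-\infty$. Its asymptotic elasticity is $\limsup_{c\to\infty}cU'(c)/U(c)=1-\gamma<1$. For $\beta>0$, set
$$J(\nu)=\mathbb E\int_0^\infty e^{-\beta t}U(c_t)\,dt,\qquad V(\zeta)=\sup_{\nu\in\Theta(\zeta)}J(\nu),\qquad \mathfrak D=\{\zeta\in K:|V(\zeta)|<\infty\}.$$
With $\vartheta=\sigma^{-1}(\mu-r\mathbf 1)$, define
$$\Lambda(p)=p\Big(r+\frac{|\vartheta|^2}{2(1-p)}\Big),\qquad p<1.$$

**Assumption 2.1.** $\beta>\Lambda(1-\gamma)$.

This is Assumption 2.1 of [1], written with the covariance matrix $\sigma\sigma^\top$. It is in force throughout.

Let $\bar p\in(0,1)$ solve $\Lambda(\bar p)=\beta$, and fix $p_0$ with $\max\{1-\gamma,0\}<p_0<\bar p$. Either $U\le0$, or $U>0$ and $U'/U\le p_0/c$ for large $c$. In both cases
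$$U(c)\le C(1+c^{p_0}). \tag{2.3}$$

**Theorem 2.2.** *Under Assumption 2.1, for all $\lambda_f>0$ and $\lambda_p\ge0$, the value function $V$ is a constrained viscosity solution of (2.4) on $\mathfrak D$, in the sense of Definition 3.3. It is also a constrained viscosity solution on $K$.*

### 2.3 The dynamic programming equation

The equation is
$$\min\{Fv,\ v-\mathbf Mv\}=0, \tag{2.4}$$
where
$$Fv=\beta v-\mathscr Lv-\widetilde U(v_x),\qquad \widetilde U(s)=\sup_{c>0}\,(U(c)-cs),\qquad \mathbf Mv(\zeta)=\sup_m v(\zeta+\Gamma(m)).$$
The last supremum runs over the orders that end at a point of $K$ where $v$ is defined, and $\sup\emptyset=-\infty$. The function $\widetilde U$ is nonincreasing on $\mathbb R$. By (2.3) and convexity, it is finite and continuous on $(0,\infty)$.

The operator $\mathscr L$ is the generator of a buy-and-hold portfolio:
$$\mathscr Lv=\Sigma_0\cdot Dv+\frac12\sum_{j=1}^d\Sigma_j^\top D^2v\,\Sigma_j,\qquad \Sigma_0=\big(rx,(\mu^iy^i)_i\big),\quad \Sigma_j=\big(0,(\sigma^{ij}y^i)_i\big). \tag{2.5}$$

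For $0<p<1$, let $g_p=(1+z)^p$. With $w=\sigma^\top y/(1+z)$, completing the square gives
$$\mathscr Lg_p=p\,g_p\Big(\frac{rz}{1+z}+\vartheta\cdot w-\frac{1-p}{2}|w|^2\Big)\le\Lambda(p)\,g_p\quad\text{on }K. \tag{2.6}$$

## 3 Proof of Theorem 2.2

We assume $\lambda_p<1$, and cover $\lambda_p\ge1$ in Remark 3.6. Stars denote semicontinuous envelopes.

### 3.1 Weak dynamic programming

The dynamics are affine. Thus an extra endowment $a\in\overline P$ can simply be held, and the interest on extra cash can be consumed:
$$\Theta(\zeta)\subset\Theta(\zeta+a),\qquad (c,\tau,m)\in\Theta(\zeta)\ \Longrightarrow\ (c+r\alpha,\tau,m)\in\Theta(\zeta+\bar\alpha)\quad(\alpha>0). \tag{3.1}$$
Moreover,
$$\mathbf MV\le V, \tag{3.2}$$
because one may trade at time $0$ and then follow any admissible strategy. If that strategy also trades at time $0$, merging the two orders only saves cash.

**Lemma 3.1.**

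(i) *On $K$ we have $V\le Cg_{p_0}$, and $V(\cdot+\bar\alpha)\ge U(r\alpha)/\beta$ for every $\alpha>0$. In particular, $V$ is locally bounded in $K^\circ$, which is therefore the interior of $\mathfrak D$.*

(ii) *For each $\zeta_0\in K$ there is $\chi>0$ such that $V^*(\zeta_0+\bar\alpha)\ge V^*(\zeta_0)+\chi\alpha$ for $0<\alpha\le1$.*

*Proof.* Zero consumption is admissible: hold the position if $\zeta\in\overline P$, and liquidate it otherwise. So (3.1) gives the lower bound.

Write $p=p_0$. Trades decrease $g_p$, so Itô's formula, localization and (2.6) give, for $\nu\in\Theta(\zeta)$,
$$\mathbb E\int_0^\infty e^{-\beta t}\big[(\beta-\Lambda(p))\,g_p+c_t\,\partial_xg_p\big](Z_t)\,dt\le g_p(\zeta).$$
Concavity of $c\mapsto c^p$ gives $c^p\le g_p+c\,\partial_xg_p$. Hence
$$\mathbb E\int_0^\infty e^{-\beta t}c_t^p\,dt\le Cg_p(\zeta).$$
Together with (2.3), this proves (i).

By the same estimate and Markov's inequality, there is $R$ such that $\mathbb E\int_0^\infty e^{-\beta t}1_{\{c_t\le R\}}dt\ge1/(2\beta)$ for all $\zeta$ near $\zeta_0$ and all $\nu\in\Theta(\zeta)$. Then (3.1) yields
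$$V(\zeta+\bar\alpha)\ge V(\zeta)+\alpha\,rU'(R+r)/(2\beta),$$
and (ii) follows by taking upper limits. ∎

For a constant $c>0$, let $Z^\zeta$ be the state that starts at $\zeta$, consumes at rate $c$, and never trades. Put
$$\theta_h=h\wedge\inf\{t:|W_t|\ge h^{1/4}\}.$$
Then $\theta_h>0$, and $\mathbb P(\theta_h=h)\to1$ as $h\to0$. Since $Z^\zeta_t$ is a continuous function of $(\zeta,t,W_t)$, we have $Z^\zeta_t\to\zeta_0$ as $(\zeta,h)\to(\zeta_0,0)$, uniformly in $t\le\theta_h$ and in the sample path.

**Lemma 3.2.**

(i) *If $\nu\in\Theta(\zeta)$ and $\theta$ is a bounded stopping time, then outside a null set*
$$\mathbb E\Big[\int_\theta^\infty e^{-\beta t}U(c_t)\,dt\ \Big|\ \mathcal F_\theta\Big]\le e^{-\beta\theta}V(Z_\theta).$$

(ii) *If $\zeta_0\in K^\circ$, $c>0$, and $\theta=\theta_h$ with $h$ small, then*
$$V_*(\zeta_0)\ge\mathbb E\Big[\int_0^\theta e^{-\beta t}U(c)\,dt+e^{-\beta\theta}V_*(Z_\theta^{\zeta_0})\Big]. \tag{3.3}$$

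*Proof.* (i) Work on the canonical space, with versions of $\nu$ and $\theta$ adapted to the raw filtration (see [7] for a discussion of such versions). The process $W^\theta=W_{\theta+\cdot}-W_\theta$ is a Brownian motion independent of $\mathcal F_\theta$. Freeze the path up to $\theta$, and regard the part of $\nu$ after $\theta$ as a function of $W^\theta$.

The state is a pathwise function of the strategy and the Brownian path. By Fubini's theorem, for almost every frozen path we therefore obtain a strategy in $\Theta(Z_\theta)$, and the conditional expectation is $e^{-\beta\theta}$ times its payoff. No measurability of $V$ is involved.

(ii) Choose $\zeta_n\to\zeta_0$ with $V(\zeta_n)\to V_*(\zeta_0)$. Let $\xi_n$ be $Z_\theta^{\zeta_n}$ rounded down, coordinatewise, to $n^{-1}\mathbb Z^{d+1}$. For small $h$ and large $n$, both $\xi_n$ and the path up to $\theta$ lie in a fixed compact subset of $K^\circ$. In particular, $\xi_n$ takes finitely many values.

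Choose a $1/n$-optimal strategy for each value. After $\theta$, run the one selected by $\xi_n$, driven by $W^\theta$. The combined strategy is admissible by (3.1), so
$$V(\zeta_n)\ge\mathbb E\Big[\int_0^\theta e^{-\beta t}U(c)\,dt+e^{-\beta\theta}V(\xi_n)\Big]-\frac1n.$$
Since $\xi_n\to Z^{\zeta_0}_\theta$ and $V(\xi_n)$ is uniformly bounded, Fatou's lemma gives (3.3). ∎

### 3.2 The viscosity inequalities

For $E=\mathfrak D$, the following is Definition 3.4 of [1].

**Definition 3.3.** Let $E$ be $\mathfrak D$ or $K$. Functions on $E$ take values in $[-\infty,\infty)$ and are locally bounded above.

A function $u$ is a *subsolution on $E$* if
$$\min\{F\varphi,\ (\varphi-\mathbf M\varphi)_*\}(\zeta_0)\le0$$
whenever $\zeta_0\in E$, and $\varphi\ge u^*$ is upper semicontinuous on $E$, is $C^2$ near $\zeta_0$, and equals $u^*$ at $\zeta_0$.

It is a *supersolution in $K^\circ$* if $u_*$ is finite there and
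$$\min\{F\varphi,\ \varphi-\mathbf M\varphi\}(\zeta_0)\ge0$$
whenever $\zeta_0\in K^\circ$, and $\varphi\le u_*$ is smooth in $K^\circ$ and equals $u_*$ at $\zeta_0$. Here $\varphi$ may be extended continuously to boundary points, which then count in $\mathbf M\varphi$.

A *constrained viscosity solution on $E$* has both properties.

Theorem 2.2 follows from the next two lemmas.

**Lemma 3.4.** *$V$ is a supersolution in $K^\circ$.*

*Proof.* Let $\varphi$ be a test function at $\zeta_0=(x_0,y_0)$. Write $Z=Z^{\zeta_0}$ and $\theta=\theta_h$.

*Step 1.* Suppose $F\varphi(\zeta_0)<0$. Then, for some $c>0$, we have $\beta\varphi-\mathscr L\varphi+c\varphi_x<U(c)$ near $\zeta_0$. For small $h$, Itô's formula and (3.3) give
$$\varphi(\zeta_0)<\mathbb E\Big[\int_0^\theta e^{-\beta t}U(c)\,dt+e^{-\beta\theta}\varphi(Z_\theta)\Big]\le V_*(\zeta_0),$$
a contradiction.

*Step 2.* Let $\eta_0=\zeta_0+\Gamma(m)\in K$ lie in the domain of $\varphi$, and let $s<\varphi(\eta_0)$. We must show $s\le\varphi(\zeta_0)$.

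Consider the open set $G=\{\zeta:\ell(\zeta-\zeta_0)>0\}$. From $\zeta=(x,y)\in G$, place the order $m+y_0-y+t\mathbf 1$ with $t>0$. The resulting stock holdings exceed those of $\eta_0$ by $t$. By subadditivity, the resulting cash exceeds that of $\eta_0$ by at least $\ell(\zeta-\zeta_0)-k(t\mathbf 1)$.

For small $t$, the order thus ends in $\eta_0+P\subset K^\circ$, and it ends near $\eta_0$ if $\zeta$ is near $\zeta_0$. By (3.2) and $V\ge\varphi$, we get $V\ge s$ on $G$ near $\zeta_0$. Since $G$ is open, the same holds for $V_*$.

Next, $\liminf_{h\to0}\mathbb P(Z_\theta\in G)>0$ for a suitable $c$. If $y_0=0$, then $x_0>0$ and any $c<rx_0$ works. Otherwise $(Z_\theta-\zeta_0)/\sqrt h$ converges in law to $(0,\operatorname{diag}(y_0)\sigma W_1)$. The positively homogeneous function $\ell$ is positive at this limit with positive probability, because $\sigma$ is invertible and $\lambda_p<1$.

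Let $h\to0$ in (3.3) along a sequence for which $\mathbb P(Z_\theta\in G)\to\pi>0$. We obtain $\varphi(\zeta_0)\ge\pi s+(1-\pi)\varphi(\zeta_0)$, as required. ∎

**Lemma 3.5.** *$V$ is a subsolution on $\mathfrak D$ and on $K$.*

*Proof.* Let $\varphi$ be a test function at $\zeta_0$. Off $\mathfrak D$ we have $\mathbf MV=V=-\infty$, and on $E$ we have $\mathbf M\varphi\ge\mathbf MV$. For either choice of $E$, it therefore suffices to rule out
$$F\varphi(\zeta_0)>0\quad\text{and}\quad\varphi(\zeta_0)>(\mathbf MV)^*(\zeta_0).$$

Suppose both hold. By Lemma 3.1(ii), $\varphi_x(\zeta_0)>0$, so $F\varphi$ is continuous near $\zeta_0$. Add $|\zeta-\zeta_0|^4$ to $\varphi$. There are then a closed ball $B$ centered at $\zeta_0$ and $\varepsilon>0$ such that
$$F\varphi\ge\varepsilon,\quad V\le\varphi,\quad\mathbf MV\le\varphi-\varepsilon\quad\text{on }B\cap K,\qquad\quad V\le\varphi-\varepsilon\quad\text{on }\partial B\cap K.$$

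Take $\zeta\in B^\circ\cap K$ and $\nu\in\Theta(\zeta)$, and set $\theta=1\wedge\tau_1\wedge\inf\{t:Z_t\notin B^\circ\}$. If $\theta<1$, then at time $\theta$ either a trade occurs or the state lies on $\partial B$. In all cases,
$$V(Z_\theta)\le\varphi(Z_{\theta-})-\varepsilon1_{\{\theta<1\}}.$$
Apply Lemma 3.2(i), and then Itô's formula with $U(c)-c\varphi_x\le\widetilde U(\varphi_x)$:
$$\begin{aligned}
J(\nu)&\le\mathbb E\Big[\int_0^\theta e^{-\beta t}U(c_t)\,dt+e^{-\beta\theta}\big(\varphi(Z_{\theta-})-\varepsilon1_{\{\theta<1\}}\big)\Big]\\
&\le\varphi(\zeta)-\varepsilon\,\mathbb E\Big[\int_0^\theta e^{-\beta t}dt+e^{-\beta\theta}1_{\{\theta<1\}}\Big]\le\varphi(\zeta)-\varepsilon e^{-\beta}.
\end{aligned}$$
Hence $V\le\varphi-\varepsilon e^{-\beta}$ near $\zeta_0$, which contradicts $V^*(\zeta_0)=\varphi(\zeta_0)$. ∎

**Remark 3.6 (the case $\lambda_p\ge1$).** Only the rounding in Lemma 3.2(ii) and Step 2 of Lemma 3.4 used $\lambda_p<1$. If $\lambda_p\ge1$, then $k(Dm)\le k(m)$ for every diagonal matrix $0\le D\le I$. Hence $(c,\tau,m)\in\Theta(x,y)$ implies $(c,\tau,Dm)\in\Theta(x',Dy)$ for $x'\ge x$. In Lemma 3.2(ii), one therefore rounds $x$ down and each $y^i$ away from zero.

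In Step 2 we now have $x_0>0$, and we take $c<rx_0$. With probability bounded away from zero, $Z_\theta=(x',Dy_0)$ with $x'>x_0$ and such a matrix $D$, close to $I$. Build the order of Step 2 from $(x_0,Dy_0)$ and $Dm$ in place of $\zeta_0$ and $m$. For small $t$ it still ends in $K^\circ$ near $\eta_0$. So $V_*(Z_\theta)\ge s$ on this event, and the proof concludes as before.

## 4 Comparison

In this section $0\le\lambda_p<1$.

**Theorem 4.1.** *Let $u$ be an upper semicontinuous subsolution on $K$, and let $v$ be a lower semicontinuous supersolution in $K^\circ$. Suppose that $u\le Cg_p$ on $K$ for some $p\in(0,\bar p)$, and that $v$ is bounded below on $K+\bar\alpha+P$ for some $\alpha\ge0$. Then*
$$u(\zeta)\le v(\zeta+\bar\alpha+a)\qquad\text{for all }\zeta\in K,\ a\in P.$$

No monotonicity is assumed. We first deduce uniqueness.

**Theorem 4.2.** *Let $u$ and $v$ be constrained viscosity solutions on $K$. Suppose that each is at most $Cg_p$ for some $p\in(0,\bar p)$, and is bounded below on $K+\bar\alpha$ for every $\alpha>0$. Then $u^*=v^*$ on $K$ and $u_*=v_*$ in $K^\circ$. The value function $V$ satisfies these hypotheses.*

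*Proof.* Let $e=(1,\dots,1)\in P$. Theorem 4.1 with $\alpha=t/2$ gives $u^*(\zeta)\le v_*(\zeta+te)$ for all $t>0$. Letting $t\downarrow0$ yields $u^*\le v^*$ on $K$. For $\zeta\in K^\circ$,
$$u_*(\zeta)\le\liminf_{t\downarrow0}u^*(\zeta-te)\le v_*(\zeta).$$
Now exchange $u$ and $v$. The last assertion follows from Theorem 2.2 and Lemma 3.1. ∎

Below, *touching* means a local inequality with equality at the given point. We quote the following result.

**Lemma 4.3 (Crandall–Ishii [8, Theorem 3.2]).** *Let $u$ be upper semicontinuous and $v$ lower semicontinuous, on locally compact subsets of $\mathbb R^{d+1}$. Suppose that $u(\zeta)-v(\eta)-\Psi(\zeta,\eta)$ has a finite local maximum at $(\hat\zeta,\hat\eta)$, near which $\Psi$ is $C^2$. For each $\kappa>0$ there are quadratic polynomials $\varphi_n$ touching $u$ from above at points $\zeta_n\to\hat\zeta$, and $\psi_n$ touching $v$ from below at points $\eta_n\to\hat\eta$, such that*
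$$(\varphi_n,D\varphi_n,D^2\varphi_n)(\zeta_n)\to(u(\hat\zeta),D_\zeta\Psi,A),\qquad(\psi_n,D\psi_n,D^2\psi_n)(\eta_n)\to(v(\hat\eta),-D_\eta\Psi,A'),$$
*and $\operatorname{diag}(A,-A')\le D^2\Psi+\kappa I$. The derivatives of $\Psi$ are taken at $(\hat\zeta,\hat\eta)$.*

The value $-\infty$ is harmless here, since $u$ may be replaced by $\max\{u,u(\hat\zeta)-1\}$.

*Proof of Theorem 4.1.*

*Step 1. Local test functions.* Definition 3.3 has two consequences.

(a) If a $C^2$ function $\varphi$ touches $u$ from above at $\zeta\in K$, then $F\varphi(\zeta)\le0$ or $u(\zeta)\le(\mathbf Mu)^*(\zeta)$.

(b) If a smooth function $\psi$ touches $v$ from below at $\eta\in K^\circ$, then $F\psi(\eta)\ge0$, and $v(\eta+\Gamma(m))\le v(\eta)$ whenever $\eta+\Gamma(m)\in K^\circ$.

For (a), test with the function equal to $\varphi$ on a small closed ball and to $u$ outside it. By (2.1), every trade from that ball leaves it. For (b), a partition of unity gives a smooth minorant of $v$ that equals $\psi$ near $\eta$ and takes any prescribed value below $v(\eta+\Gamma(m))$ at $\eta+\Gamma(m)$.

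*Step 2. The maximum point.* Fix $q\in(p,\bar p)$, write $g=g_q$, and set
$$\Delta=\{(\zeta,\eta):\zeta\in K,\ \eta-\zeta\in\bar\alpha+P\},\qquad\Phi(\zeta,\eta)=u(\zeta)-v(\eta)-\varepsilon g(\zeta).$$
By (2.2), $\Delta$ is a relatively open subset of $K\times K^\circ$.

Suppose the theorem fails. Then $\bar\Phi:=\sup_\Delta\Phi>0$ for some $\varepsilon>0$. Since $q>p$, the supremum is finite, and there is $L$ such that $z(\zeta)<L$ wherever $\Phi\ge0$. By (2.1) and concavity, there is $\rho\in(0,\bar\Phi/2)$ such that every trade from $K\cap\{z<L\}$ into $K$ lowers $\varepsilon g$ by at least $\rho$.

Let $f(t)=\log(t+1/t)>0$, and define on $\Delta$
$$H(\zeta,\eta)=\log(1+|y|^2)+b(\eta-\zeta),\qquad b(a)=f(a^0-\alpha)+\sum_{i=1}^df(a^i),$$
where $\zeta=(x,y)$. The functions $tf'(t)$ and $t^2f''(t)$ are bounded, and $f'<0$ on $(0,1)$. Hence, for some $C_0>0$,
$$\mathscr L\log(1+|y|^2)+(\mathscr Lb)(a)\le C_0\qquad\text{for all }y\in\mathbb R^d,\ a\in\bar\alpha+P. \tag{4.1}$$

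Fix $\delta>0$ so small that $\delta C_0<\beta\bar\Phi/2$ and $\sup_\Delta(\Phi-\delta H)>\bar\Phi-\rho$. The sets $\{z(\zeta)\le L,\ H\le\text{const}\}$ are compact in $\Delta$. So $\Phi-\delta H$ attains its maximum at some $(\hat\zeta,\hat\eta)\in\Delta$, and
$$\Phi(\hat\zeta,\hat\eta)>\bar\Phi-\rho>\bar\Phi/2. \tag{4.2}$$
Apply Lemma 4.3 with $\Psi=\varepsilon g(\zeta)+\delta H$ and any $\kappa>0$.

*Step 3. Trading is excluded.* Suppose $u(\zeta_n)\le(\mathbf Mu)^*(\zeta_n)$ along a subsequence. Choose $\zeta_n'\in K$ within $1/n$ of $\zeta_n$, and orders $m_n$, such that $u(\zeta_n'+\Gamma(m_n))\ge u(\zeta_n)-1/n$.

Placing the same order at $\zeta_n'$ and at $\eta_n$ does not change their difference. Thus $(\zeta_n'+\Gamma(m_n),\eta_n+\Gamma(m_n))\in\Delta$ for large $n$. By (b) and the choice of $\rho$,
$$\bar\Phi\ge u(\zeta_n)-\tfrac1n-v(\eta_n)-\varepsilon g(\zeta_n')+\rho\ \longrightarrow\ \Phi(\hat\zeta,\hat\eta)+\rho.$$
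This contradicts (4.2).

*Step 4. Waiting is excluded.* By Step 3, (a) and (b), we have $F\varphi_n(\zeta_n)\le0\le F\psi_n(\eta_n)$ for large $n$. Also,
$$\partial_x\varphi_n(\zeta_n)-\partial_x\psi_n(\eta_n)\to\varepsilon\,\partial_xg(\hat\zeta)>0.$$
So $\widetilde U(\partial_x\varphi_n)\le\widetilde U(\partial_x\psi_n)<\infty$ for large $n$, and therefore
$$\beta\big(u(\zeta_n)-v(\eta_n)\big)\le\mathscr L\varphi_n(\zeta_n)-\mathscr L\psi_n(\eta_n).$$
Let $n\to\infty$, apply the matrix inequality to the vectors $(\Sigma_j(\hat\zeta),\Sigma_j(\hat\eta))$, and let $\kappa\to0$. This gives
$$\beta\big(u(\hat\zeta)-v(\hat\eta)\big)\le\widehat{\mathscr L}\Psi(\hat\zeta,\hat\eta),$$
where $\widehat{\mathscr L}$ is the operator (2.5) built from the doubled fields $(\Sigma_j(\zeta),\Sigma_j(\eta))$, $0\le j\le d$.

Each $\Sigma_j$ is linear, so
$$\widehat{\mathscr L}\,[b(\eta-\zeta)]=(\mathscr Lb)(\eta-\zeta).$$
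By (2.6) and (4.1), $\widehat{\mathscr L}\Psi\le\varepsilon\beta g+\delta C_0$. Hence $\beta\Phi(\hat\zeta,\hat\eta)\le\delta C_0<\beta\bar\Phi/2$, which contradicts (4.2). ∎

## 5 Relation to the earlier comparison statements

This section is not used in the proofs above. We keep $\lambda_p<1$.

**Remark 5.1 (the hypotheses).** If $U(0)>-\infty$, then $\mathfrak D=K$, and our notion of solution is that of [1]. For the nondecreasing functions considered there, condition [1, (4.1)] gives our lower bound, since every point of $K$ lies above a boundary point.

Condition [1, (4.2)] gives $u\le Cg_p$ in $K^\circ$ for some $p\in(0,\bar p)$. For an upper semicontinuous subsolution on $K$, this bound extends to the boundary, as follows.

Enlarge $C>0$ so that $u\le C$ on the compact set $Q=\overline P\cap\{\ell\le\lambda_f\}$. If $u>Cg_p$ somewhere, then maximizing $u-Cg_p$ minus a steep paraboloid gives a smooth $\varphi$ touching $u$ from above at a point $\zeta_1=(x_1,y_1)$ with $u(\zeta_1)>Cg_p(\zeta_1)$. Necessarily $\zeta_1\in\partial K\setminus Q$, so $\ell(\zeta_1)=\lambda_f$ and $y_1\ne0$. A trade lowers $\ell$ by at least $\lambda_f$, so trades from near $\zeta_1$ into $K$ end in $Q$. Thus $(\mathbf Mu)^*(\zeta_1)<u(\zeta_1)$.

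The affine function $s=x+\sum_i(1-\lambda_p\operatorname{sgn}y_1^i)\,y^i-\lambda_f$ vanishes at $\zeta_1$ and is nonnegative on $\partial K$ nearby. Since $u\le Cg_p$ in $K^\circ$, the function $\varphi+Ns-N^2s^2$ touches $u$ from above at $\zeta_1$ for every $N>0$. But $\mathscr L(s^2)(\zeta_1)>0$, so $F(\varphi+Ns-N^2s^2)(\zeta_1)\to\infty$ as $N\to\infty$. This contradicts (a).

Consequently, when $U(0)>-\infty$, Theorem 4.2 contains [1, Theorem 4.4] for nondecreasing solutions. In the same case, Theorem 4.1 gives the inequality $u(\zeta)\le v(\zeta+\bar\alpha)$ of [1, Theorem 4.3] whenever $v$ is continuous at $\zeta+\bar\alpha$. At other points that inequality can fail.

**Example 5.2 (a cash translation is not enough).** Let $d=1$, $\lambda_f=1$, $\lambda_p=0$, $U(c)=\sqrt c$ and $\beta=5r+\vartheta^2$. From $(1,0)$, the rate $c_t=2\beta e^{-2\beta t}$ is admissible without trading. So
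$$V(1,0)\ge(2\beta)^{-1/2}.$$

Now start at $(x,y)\in K$ with $y<0$. Until the first trade, solvency forces $z(Z_t)\ge1$. Hence $R_t=z(Z_t)-1_{\{t<\tau_1\}}+\frac15$ satisfies $R\ge\frac15$ and $z(Z)\le5R$, and $R$ does not increase at trades. As in (2.6), the drift of $\sqrt R$ is at most
$$\frac\beta2\sqrt R-\frac{c}{2\sqrt R}\le\beta\sqrt R-\sqrt{\beta c}.$$
Itô's formula gives $V(x,y)\le\big((x+y-\frac45)/\beta\big)^{1/2}$. Letting $y\uparrow0$,
$$V_*(\tfrac65,0)\le\Big(\frac2{5\beta}\Big)^{1/2}<\Big(\frac1{2\beta}\Big)^{1/2}\le V^*(1,0).$$

Take $u=V^*$, and take $v=V_*$ in $K^\circ$ and $v=0$ on $\partial K$. These nondecreasing functions satisfy all hypotheses of [1, Theorem 4.3]. Yet $u(1,0)>v((1,0)+\bar\alpha)$ for $\alpha=\frac15$, and the translated point is interior. As we recall, discontinuities across the coordinate axes also arise in [5].

**Example 5.3 (the effective domain is not enough).** Let $U(c)=-1/c$, so that $\widetilde U(0)=0$. By [1, Section 2.2], $\mathfrak D=K^\circ\cup(\overline P\cap\{x>0\})$. At each point of $\mathfrak D$, the coordinate $x$ and the nonzero coordinates $y^i$ can be varied in both directions within $\mathfrak D$.

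Consider $u\equiv0$. A test function from above has $\varphi_x=0$ and $\mathscr L\varphi\ge0$ at the contact point, so $F\varphi\le0$ there. A test function from below has $F\varphi\ge0$ at the contact point, and $\mathbf M\varphi\le0$. Thus $u$ is a constrained viscosity solution on $\mathfrak D$, and it satisfies [1, (4.1) and (4.2)]. However, $V^*<0$ by Lemma 3.1(ii).

So [1, Theorem 4.4] can fail when $U(0)=-\infty$. Requiring the subsolution property on $K$, which $V$ has by Theorem 2.2, restores uniqueness in the class of Theorem 4.2.

## References

[1] A. Altarovici, M. Reppen and H. M. Soner. Optimal consumption and investment with fixed and proportional transaction costs. arXiv:1610.03958, October 2016. Journal version: *SIAM J. Control Optim.* 55 (2017), 1673–1710.

[2] E. Bayraktar, B. Han and J. Zhang. Goal-based portfolio selection with fixed transaction costs. arXiv:2510.21650, 2025.

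[3] E. Bayraktar and M. Sîrbu. Stochastic Perron's method for Hamilton–Jacobi–Bellman equations. *SIAM J. Control Optim.* 51 (2013).

[4] C. Belak and S. Christensen. Utility maximisation in a factor model with constant and proportional transaction costs. *Finance Stoch.* 23 (2019).

[5] C. Belak, L. Mich and F. T. Seifried. Optimal investment for retail investors. *Math. Finance* 32 (2022), 555–594.

[6] B. Bouchard and N. Touzi. Weak dynamic programming principle for viscosity solutions. *SIAM J. Control Optim.* 49 (2011).

[7] J. Claisse, D. Talay and X. Tan. A pseudo-Markov property for controlled diffusion processes. arXiv:1501.03939, 2015.

[8] M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27 (1992), 1–67.

[9] M. H. A. Davis and A. R. Norman. Portfolio selection with transaction costs. *Math. Oper. Res.* 15 (1990).

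[10] H. Ishii and P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differential Equations* 83 (1990).

[11] K. Ishii. Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems. *Funkcial. Ekvac.* 36 (1993).

[12] R. C. Merton. Optimum consumption and portfolio rules in a continuous-time model. *J. Econom. Theory* 3 (1971).

[13] B. Øksendal and A. Sulem. Optimal consumption and portfolio with both fixed and proportional transaction costs. *SIAM J. Control Optim.* 40 (2002).

[14] H. Pham. *Continuous-time Stochastic Control and Optimization with Financial Applications.* Springer, 2009.

[15] S. E. Shreve and H. M. Soner. Optimal investment and consumption with transaction costs. *Ann. Appl. Probab.* 4 (1994).

[16] H. M. Soner. Optimal control with state-space constraint I. *SIAM J. Control Optim.* 24 (1986).
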